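# Temporal logic with predicate abstraction: a short proof of non-axiomatizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lisitsa and Potapov proved that the valid formulae of $LTL_{\lambda=}$, the quantifier-free linear temporal logic with predicate abstraction and equality, are not recursively enumerable. We give a short proof directly from the halting problem for Minsky machines. One formula says that the position of a pebble (flexible constant) is a function of the position of another. A counter value is then the distance to a fixed point of that function, and each instruction relates two consecutive moments only. The proof uses two variables, the operators "next" and "always", and no relation other than equality. The number of constants depends on the machine.

## 1 Introduction

The logic $LTL_{\lambda=}$ extends linear temporal logic by relation symbols, equality, flexible constants and Fitting's predicate abstraction [6]. A flexible constant can be pictured as a pebble moving over a domain, and abstraction records where a pebble stands so that the place can be recognised at another time. Lisitsa and Potapov [8] showed that, although the logic has no quantifiers, its set of valid formulae is not recursively enumerable. Our purpose is to give a simpler proof of this theorem.

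The proof in [8] simulates a Minsky machine. An auxiliary pebble lays down a path that never repeats, other pebbles retrace it by means of past operators, and a counter is the difference between the sizes of two sets of visited elements. The conference version [9] and the work on the freeze quantifier [2, 3] give stronger results. In particular, Demri, Lazić and Nowak [3] prove that satisfiability is $\Sigma^1_1$-complete with "next", "until" and one flexible constant. They write a counter as a list of distinct elements and copy it from each configuration to the next.

The simplest earlier argument we know is that of Demri and Lazić [2, Section 5]; see also [5, 7]. It tags increments and decrements with domain elements and requires, for each counter, that

- no two increments share a tag;
- no two decrements share a tag;
- every decrement is matched by an earlier increment;
- every increment before a successful zero test is matched by a decrement before that test.

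One then recovers the counter by counting unmatched increments, and turns a run into a model by constructing a matching.

We replace all this by one condition for each counter: *whenever pebble $a$ returns to a place, pebble $b$ is where it was on the earlier visit*. No element has to be fresh, and nothing is copied, matched or counted. The model associated with a run is the run itself, with pebbles placed on the counter values and their predecessors. We obtain the theorem of [8] in full, already for future-time sentences with equality alone. The sharper bounds of [2, 3] are not reproved here.

Several ingredients are borrowed. The format of machines and the encoding of instruction labels come from [8], whose second method also treats a counter as a distance, there along the auxiliary path. Representing numbers by iterates of a function is classical. The closest use we know is by Mathur, Madhusudan and Viswanathan [10, Theorem 11], who simulate counters in uninterpreted programs by two mutually inverse functions. Pairs of data values serve as links of a chain in reductions from Post's correspondence problem [1, 7], and functional dependencies are a known source of undecidability for database-driven systems [4]. What we add is the observation that $LTL_{\lambda=}$ expresses such a dependency directly, and that one dependency, with its fixed points as zeros, suffices for a counter.

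Section 2 recalls the logic, and Section 3 introduces the three properties we need. Section 4 describes the representation of counters. The translation and the main theorem are in Section 5, and Section 6 concludes.

## 2 Syntax and Semantics

We work with the logic of [8]. A *term* is a variable or a constant symbol. Atomic formulae are $x=y$ and $R(x_1,\dots,x_r)$, where the arguments are variables. Formulae are built from them by Boolean connectives, the operators $\bigcirc,\Box,\Diamond$ and their past counterparts, and *abstraction* $\langle\lambda x.\varphi\rangle(t)$, where $t$ is a term and $x$ becomes bound in $\varphi$.

A *model* $\mathfrak M=\langle D,\mathcal I\rangle$ has a non-empty domain $D$. At each moment $n\in\mathbb N=\{0,1,\dots\}$ it interprets every relation symbol by a relation on $D$, and every constant $c$ by an element $c^n\in D$, the *position* of the pebble $c$. An assignment $\mathfrak a$ maps variables to $D$ and does not depend on time. Besides the Boolean clauses, we use only these clauses of the truth definition:

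- $n\models^{\mathfrak a}x=y$ iff $\mathfrak a(x)=\mathfrak a(y)$;
- $n\models^{\mathfrak a}\bigcirc\varphi$ iff $n+1\models^{\mathfrak a}\varphi$;
- $n\models^{\mathfrak a}\Box\varphi$ iff $m\models^{\mathfrak a}\varphi$ for every $m\ge n$;
- $n\models^{\mathfrak a}\langle\lambda x.\varphi\rangle(c)$ iff $n\models^{\mathfrak a[x\mapsto c^n]}\varphi$.

A formula is *valid* if it holds at moment $0$ in every model under every assignment. For *sentences*, that is, formulae without free variables, we omit $\mathfrak a$.

## 3 Three properties expressible in $LTL_{\lambda=}$

Fix two variables $x,y$ and put
$$At(c,x):=\langle\lambda y.\,x=y\rangle(c),\qquad At(c,y):=\langle\lambda x.\,x=y\rangle(c).$$
These say that the pebble $c$ now stands on $x$, respectively on $y$. For constants $a,b$ we define three sentences.

- $Same(a,b):=\langle\lambda x.\,At(a,x)\rangle(b)$. It holds at $n$ iff $a^n=b^n$.
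- $Move(a,b):=\langle\lambda x.\bigcirc At(a,x)\rangle(b)$. It holds at $n$ iff $a^{n+1}=b^n$. In particular, $Move(a,a)$ says that $a$ stays in place.
- $Pointer(a,b):=\Box\langle\lambda x.\langle\lambda y.\,\Box(At(a,x)\to At(b,y))\rangle(b)\rangle(a)$. Its meaning is given by the next proposition.

**Proposition 1.** *In any model, $0\models Pointer(a,b)$ iff there is a function $\pi:D\to D$ such that $b^n=\pi(a^n)$ for all $n$.*

**Proof.** At moment $0$ the sentence says that $a^m=a^n$ implies $b^m=b^n$ whenever $m\ge n$. By symmetry, this is the same as the implication for all $m,n$. That in turn says exactly that $a^n\mapsto b^n$ is a well-defined function on the elements visited by $a$. Such a function can be extended to $D$ arbitrarily. □

## 4 Minsky machines and their modelling by pointers

A *Minsky machine* $\mathcal M$ has two counters $S_1,S_2$ holding natural numbers, and instructions labelled $1,\dots,L$, where $L\ge2$. Instruction $L$ is STOP. Each instruction $l<L$ has one of the forms

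**A.** ADD 1 to $S_k$; GOTO $l'$;

**B.** IF $S_k\ne0$ THEN SUBTRACT 1 FROM $S_k$; GOTO $l'$ ELSE GOTO $l''$;

with $k\in\{1,2\}$ and $1\le l',l''\le L$. Put $\mathrm{pred}(p)=\max(p-1,0)$. In both branches, an instruction of form B replaces the value $p$ of $S_k$ by $\mathrm{pred}(p)$.

The *run* of $\mathcal M$ is the sequence $(l_n,p_1^n,p_2^n)_{n\in\mathbb N}$ giving the label and the counter values after $n$ steps, starting from $(1,0,0)$. If the label $L$ is reached, then $\mathcal M$ *halts*, and we let the last triple repeat forever. The following is the only result that we use without proof.

**Theorem 1 (Minsky [11]).** *No algorithm decides whether a given Minsky machine, started with both counters at zero, halts.*

The halting machines are recursively enumerable, so the non-halting machines are not.

### 4.1 Counters as depths

Let $\pi:D\to D$ be any function, thought of as a pointer out of each element. We define *depth* with respect to $\pi$ by recursion:

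- $u$ has depth $0$ if $\pi(u)=u$;
- $u$ has depth $p+1$ if $\pi(u)\ne u$ and $\pi(u)$ has depth $p$.

Thus the depth of $u$, if it has one, is the number of steps from $u$ to a fixed point. When $u$ has depth $p$, the definition gives at once:

- **(zero)** $\pi(u)=u$ iff $p=0$;
- **(down)** $\pi(u)$ has depth $\mathrm{pred}(p)$;
- **(up)** every $v\ne u$ with $\pi(v)=u$ has depth $p+1$.

A counter with value $p$ will be a pebble $a$ on an element $u$ of depth $p$, together with a pebble $b$ on $\pi(u)$. Many elements may have the same depth, and any of them will do. This is why it does not matter whether an increment takes $a$ to a new element or to one it has visited before.

## 5 Modelling of Minsky machines in $LTL_{\lambda=}$

### 5.1 Translation

Given $\mathcal M$, take constants $a_1,b_1,a_2,b_2$ for the counters and $f,e_1,\dots,e_L$ for the labels. Write $Q_l$ for $Same(f,e_l)$, to be read as "instruction $l$ is current". For each $l<L$ we define a sentence $\tau_l$.

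**A.** If instruction $l$ has form A, then $\tau_l$ is
$$Move(a_{3-k},a_{3-k})\;\wedge\;Move(b_k,a_k)\;\wedge\;\bigcirc\neg Same(a_k,b_k)\;\wedge\;\bigcirc Q_{l'}.$$

**B.** If instruction $l$ has form B, then $\tau_l$ is
$$\begin{aligned}&Move(a_{3-k},a_{3-k})\;\wedge\;Move(a_k,b_k)\\&\quad\wedge\;(\neg Same(a_k,b_k)\to\bigcirc Q_{l'})\;\wedge\;(Same(a_k,b_k)\to\bigcirc Q_{l''}).\end{aligned}$$

The whole machine is described by
$$\chi^{\mathcal M}:=Q_1\;\wedge\bigwedge_{k=1,2}\bigl(Same(a_k,b_k)\wedge Pointer(a_k,b_k)\bigr)\;\wedge\;\bigwedge_{l<L}\Box(Q_l\to\tau_l),$$
and we put
$$\varphi^{\mathcal M}:=\chi^{\mathcal M}\to\Box\bigvee_{l<L}Q_l .$$

**Lemma 1.** *The machine $\mathcal M$ does not halt iff $\varphi^{\mathcal M}$ is valid.*

**Proof.** ($\Rightarrow$) Suppose that $l_n<L$ for all $n$, and take any model with $0\models\chi^{\mathcal M}$. Proposition 1 gives functions $\pi_1,\pi_2$ with $b_k^n=\pi_k(a_k^n)$ for all $n$. We show by induction on $n$ that
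$$n\models Q_{l_n},\quad\text{and}\quad a_k^n\text{ has depth }p_k^n\text{ with respect to }\pi_k\quad(k=1,2).\tag{$*$}$$

For $n=0$ this follows from the conjuncts $Q_1$ and $Same(a_k,b_k)$. Assume $(*)$ for $n$. Since $l_n<L$, we have $n\models\tau_{l_n}$. Let instruction $l_n$ act on $S_k$. Neither the other counter nor the position of $a_{3-k}$ changes, so it remains to consider $a_k$ and the label.

- *Form A.* By $\tau_{l_n}$ we have $\pi_k(a_k^{n+1})=b_k^{n+1}=a_k^n$ and $a_k^{n+1}\ne b_k^{n+1}$. By (up), $a_k^{n+1}$ has depth $p_k^n+1=p_k^{n+1}$. Also $n+1\models Q_{l'}$, and $l'=l_{n+1}$.
- *Form B.* By $\tau_{l_n}$ we have $a_k^{n+1}=b_k^n=\pi_k(a_k^n)$. By (down), this element has depth $\mathrm{pred}(p_k^n)=p_k^{n+1}$. By (zero), $n\models Same(a_k,b_k)$ iff $p_k^n=0$. So $\tau_{l_n}$ selects the branch that the machine takes, and $n+1\models Q_{l_{n+1}}$.

This proves $(*)$. As every $l_n$ is less than $L$, we get $0\models\Box\bigvee_{l<L}Q_l$.

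($\Leftarrow$) Suppose that $\mathcal M$ halts. We read its run as a model with domain $\mathbb N$:
$$f^n=l_n,\qquad e_l^n=l,\qquad a_k^n=p_k^n,\qquad b_k^n=\mathrm{pred}(p_k^n).$$
Symbols not occurring in $\varphi^{\mathcal M}$ are interpreted arbitrarily. In this model $n\models Q_l$ iff $l=l_n$, and $n\models Same(a_k,b_k)$ iff $p_k^n=0$. Hence $Q_1$ and $Same(a_k,b_k)$ hold at $0$. So does $Pointer(a_k,b_k)$, by Proposition 1 with $\pi=\mathrm{pred}$.

To obtain $0\models\chi^{\mathcal M}$, it remains to check $\tau_{l_n}$ at each moment $n$ with $l_n<L$. Its first conjunct holds because the other counter is unchanged.

- *Form A.* We have $b_k^{n+1}=\mathrm{pred}(p_k^n+1)=a_k^n$, $\;p_k^{n+1}\neq0$ and $l_{n+1}=l'$.
- *Form B.* We have $a_k^{n+1}=\mathrm{pred}(p_k^n)=b_k^n$. The label $l_{n+1}$ is $l'$ if $p_k^n\ne0$, and $l''$ otherwise.

Thus $0\models\chi^{\mathcal M}$. But at a moment $n$ with $l_n=L$, no $Q_l$ with $l<L$ holds. So $\varphi^{\mathcal M}$ is not valid. □

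**Theorem 2.** *The valid formulae of $LTL_{\lambda=}$ do not form a recursively enumerable set. Neither do the valid sentences that use only two variables, the temporal operators $\bigcirc$ and $\Box$, and no relation symbol except equality, with no bound on the number of constants.*

**Proof.** The sentence $\varphi^{\mathcal M}$ is computable from $\mathcal M$ and obeys these restrictions. By Lemma 1, an enumeration of either set would give an enumeration of the non-halting machines, contrary to Theorem 1. □

## 6 Conclusion

The failure of recursive axiomatizability for $LTL_{\lambda=}$ can be traced to one fact: the logic can make the position of one pebble a function of the position of another. The two sentences $Pointer(a_k,b_k)$ are the only parts of our translation that compare positions more than one step apart. Once they hold, a counter is a depth, and the three operations of a Minsky machine are the properties (zero), (down) and (up).

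## References

1. M. Bojańczyk, C. David, A. Muscholl, T. Schwentick and L. Segoufin, Two-variable logic on data words, *ACM Transactions on Computational Logic*, 12(4), 2011.
2. S. Demri and R. Lazić, LTL with the freeze quantifier and register automata, *ACM Transactions on Computational Logic*, 10(3), 2009. arXiv:cs/0610027.
3. S. Demri, R. Lazić and D. Nowak, On the freeze quantifier in Constraint LTL: decidability and complexity, *Information and Computation*, 205(1), 2007. arXiv:cs/0609008.
4. A. Deutsch, R. Hull, F. Patrizi and V. Vianu, Automatic verification of data-centric business processes, in *Proceedings of ICDT*, 2009.
5. D. Figueira, Alternating register automata on finite data words and trees, *Logical Methods in Computer Science*, 8(1), 2012. arXiv:1202.3957.
6. M. Fitting, Modal logics between propositional and first-order, *Journal of Logic and Computation*, 12, pp. 1017–1026, 2002.
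7. A. Kara, T. Schwentick and T. Zeume, Temporal logics on words with multiple data values, in *Proceedings of FSTTCS*, 2010. arXiv:1010.1139.
8. A. Lisitsa and I. Potapov, Temporal logic with predicate abstraction, arXiv:cs/0410072, 2004.
9. A. Lisitsa and I. Potapov, Temporal logic with predicate λ-abstraction, in *Proceedings of TIME*, 2005.
10. U. Mathur, P. Madhusudan and M. Viswanathan, Decidable verification of uninterpreted programs, *Proceedings of the ACM on Programming Languages*, 3 (POPL), Article 46, 2019. arXiv:1811.00192.
11. M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
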